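# Minimax limits for conditional $U$-statistics with many irrelevant categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional $U$-statistics estimate local characteristics of a response, such as a conditional variance or Kendall coefficient. Bouzebda, Nezzal and Elhattab obtained uniform rates for them with continuous regressors and a fixed number of categories. We determine how fast the number $c$ of categories can grow when the target is the same in every category. For bounded kernels of order $m$, over Hölder classes with design densities bounded below, a nonconstant functional can be estimated uniformly consistently if and only if $n^k/c^{k-1}\to\infty$. The integer $k\le m$ is an explicit algebraic degree of the level sets of the functional. The condition reads $c=o(n^2)$ for Kendall's tau, $c=o(n^{3/2})$ for Spearman's rho and $c=o(n^{5/4})$ for Hoeffding's $D$. We also find the exact minimax rate in the supremum norm on a fixed interior cube, for all such kernels of order two and for a class of higher-order kernels that includes Spearman's rho. For these kernels, if $k=m$ and $c\asymp n$, the rate at smoothness $s$ is $(\log n/n)^{s/(2s+dm)}$, although the target has only $d$ arguments. A pooled beta kernel estimator attains it when $s\le2$.

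**Keywords:** beta kernel; categorical regressors; conditional $U$-statistics; incidental parameters; minimax lower bounds; rates of convergence

**Mathematics Subject Classification:** 62C20, 62G05, 62G08, 62G20

## 1. Introduction

The theory of $U$-statistics goes back to [11] and [13]. It concerns functionals $T(P)=\int\varphi\,\mathrm dP^{\otimes m}$, which include variances, covariances and the classical rank correlations. In [22], Stute introduced conditional $U$-statistics to estimate

$$r^{(m)}(\varphi,\mathbf x_1,\dots,\mathbf x_m)=\mathbb E\big(\varphi(\mathbf Y_1,\dots,\mathbf Y_m)\mid \mathbf X_1=\mathbf x_1,\dots,\mathbf X_m=\mathbf x_m\big),\qquad \mathbf x_j\in\mathbb R^d .$$

On the diagonal $\mathbf x_1=\dots=\mathbf x_m$, this is the value of $T$ at a conditional distribution. In [8], Dony and Mason proved consistency uniformly in the bandwidth. In [6], Derumigny and Fermanian studied the conditional Kendall coefficient.

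In [2], Bouzebda, Nezzal and Elhattab smoothed conditional $U$-statistics by asymmetric kernels, building on [4] and [12]. Their Section 5.4 adds categorical regressors with a fixed number of levels. Take a common beta parameter $b$ and a discrete parameter $\lambda$, and leave aside factors due to the boundary and the design density. Their Corollary 5.9 then gives the uniform rate

$$b+\lambda+\{\log n/(nb^{dm})\}^{1/2}. \tag{1.1}$$

Two questions arise. How many categories can be allowed? And is the dimension $dm$ ever unavoidable? Without categories, earlier work points to the dimension $d$. In [9], Graham, Niu and Powell obtained the minimax rate $(\log n/n)^{s/(2s+d)}$ for dyadic regression of smoothness $s$. In [7], Ding extended the upper bound to every order.

We study both questions in a favorable case: the categorical regressor is *irrelevant*, meaning that the conditional value of $T$ is the same in all $c$ categories. For $m=1$, such a regressor can be discarded at no cost, and Hall, Li and Racine showed in [10] that cross-validation smooths irrelevant regressors out. For $m\ge2$, discarding it changes the target. For example, a mixture of distributions with a common Kendall coefficient usually has a different coefficient. We prove the following for bounded $\varphi$ with $T$ nonconstant.

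- Each kernel has a *level degree* $k\le m$. Uniformly consistent estimation over our Hölder classes is possible exactly when $N_k=n^k/c^{k-1}\to\infty$.
- For every kernel of order two, and for higher-order kernels satisfying condition (H) below, the minimax rate on a fixed interior cube is, when $d\ge1$ and $N_k\to\infty$,
$$(\log n/n)^{s/(2s+d)}+(\log N_k/N_k)^{s/(2s+dk)}.$$

In particular, under (H), no bound that is uniform over $c\le n$ can remove the dimension $dm$, whatever the estimator.

The problem is a nonparametric form of that of Neyman and Scott [19], and pooling comparisons made within categories is classical [5]. The closest result we know is due to Zeng, Balakrishnan, Han and Kennedy [24]. They estimated a treatment effect common to $c$ categories with mean squared error $O(1/n+c/n^2)$. That result concerns one functional and no continuous regressor, and it has the form of our case $k=2$.

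Our lower bounds use the established technique of matching moments across many cells; see [3, 24], and [16, 21] for localized versions. A two-dimensional rate caused by small groups is also familiar from covariance estimation with sparse functional data [17]. The new step is to match moments *within level sets* of an arbitrary $T$, and to identify the exact order at which this becomes impossible. For this we use the Bertini–Krull theorem on irreducible polynomials [1].

The paper is organized as follows. Section 2 gives the estimator, the conditions and the definition of the level degree. Section 3 determines the admissible number of categories (Corollary 3.3). Section 4 gives the exact rates (Corollary 4.3). Section 5 contains examples, and Section 6 concludes. Proofs are in Appendix A, and the results quoted from elsewhere are stated in Appendix B.

## 2. Preliminaries and estimation procedure

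Let $\mathcal Y\subseteq\mathbb R^q$ be a Borel set, and let $\varphi:\mathcal Y^m\to\mathbb R$ be bounded, measurable and symmetric. We assume throughout that $T(P)=\int\varphi\,\mathrm dP^{\otimes m}$ is not constant over the probability measures on $\mathcal Y$.

We observe $n$ i.i.d. triples $(\mathbf X_i,Z_i,\mathbf Y_i)$ in $[0,1]^d\times\{1,\dots,c\}\times\mathcal Y$. Several categorical regressors can be coded as one. Given $Z=z$, the regressor $\mathbf X$ has density $f_z$. Given $(\mathbf X,Z)=(\mathbf x,z)$, the response has law $P_{\mathbf x,z}$. For $\tilde{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_m)$ and $\tilde{\mathbf z}=(z_1,\dots,z_m)$, put

$$r^{(m)}(\varphi,\tilde{\mathbf x},\tilde{\mathbf z})=\int\varphi\,\mathrm dP_{\mathbf x_1,z_1}\cdots\mathrm dP_{\mathbf x_m,z_m}.$$

Fix $\eta\in(0,1/2)$, and let $\|\cdot\|$ be the supremum norm on $\mathbb S_\eta=[\eta,1-\eta]^d$. The value $d=0$ means that there is no continuous regressor.

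For $d\ge1$, let $K_{\mathbf x,h}$ be a smoothing kernel with bandwidth $h$. The main example is the product beta kernel

$$K_{\mathbf x,h}(\mathbf u)=\prod_{i=1}^d\frac{u_i^{x_i/b}(1-u_i)^{(1-x_i)/b}}{\mathrm B\{x_i/b+1,(1-x_i)/b+1\}},\qquad b=h^2. \tag{2.1}$$

Let $n_z$ be the number of observations in category $z$, and let $I_z$ be the set of $m$-tuples of distinct indices from that category. For $n_z\ge m$, define

$$u_z(\varphi,\mathbf x)=\frac{(n_z-m)!}{n_z!}\sum_{\mathbf i\in I_z}\varphi(\mathbf Y_{i_1},\dots,\mathbf Y_{i_m})\prod_{j=1}^mK_{\mathbf x,h}(\mathbf X_{i_j}).$$

With the kernel (2.1), the ratio $u_z(\varphi,\mathbf x)/u_z(1,\mathbf x)$ is the estimator (5.11) of [2] on the diagonal, at $\lambda=0$. We pool these numerators and denominators:

$$\widehat\theta_h(\mathbf x)=\frac{\sum_z\omega_zu_z(\varphi,\mathbf x)}{\sum_z\omega_zu_z(1,\mathbf x)},\qquad \omega_z=\lfloor n_z/L\rfloor,\qquad L=\max\Big\{m,\Big\lfloor\min\Big(\frac n{2c},h^{-d}\Big)\Big\rfloor\Big\}. \tag{2.2}$$

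Terms with $\omega_z=0$ are omitted. The ratio is set to zero if its denominator vanishes, and is truncated to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$.

### 2.1. Conditions and comments

Fix $s>0$ and $A\ge\|\varphi\|_\infty+1$. The Hölder norm $\|G\|_s$ is the sum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of highest order.

**(M.1)** For every $z$, we have $f_z\ge1/A$ and $\|f_z\|_s\le A$.

**(M.2)** For every $\tilde{\mathbf z}$, we have $\|r^{(m)}(\varphi,\cdot,\tilde{\mathbf z})\|_s\le A$.

**(M.3)** There is a function $\theta$ such that $T(P_{\mathbf x,z})=\theta(\mathbf x)$ for all $\mathbf x$ and $z$.

Let $\mathcal P_c$ be the class of models satisfying (M.1)–(M.3), with arbitrary category probabilities. The minimax risk is

$$\mathfrak R(n,c)=\inf_{\widehat\theta}\sup_{\mathcal P_c}\mathbb E\|\widehat\theta-\theta\|,$$

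where the infimum is over all estimators. The letters $a,C,h_0$ denote positive constants that may change from line to line. They depend only on $\varphi,d,s,A,\eta$ and the smoothing kernel, and never on $n$ or $c$.

For the estimator (2.2) we require, for $h\le h_0$ and $\mathbf x,\mathbf x'\in\mathbb S_\eta$:

**(K.1)** $|K_{\mathbf x,h}|\le Ch^{-d}$, $\int|K_{\mathbf x,h}|\le C$ and $|K_{\mathbf x,h}-K_{\mathbf x',h}|\le Ch^{-C}|\mathbf x-\mathbf x'|$.

**(K.2)** For every function $G$ on $[0,1]^{dm}$ with $\|G\|_s<\infty$,
$$\Big|\int G(\tilde{\mathbf u})\prod_{j=1}^mK_{\mathbf x,h}(\mathbf u_j)\,\mathrm d\tilde{\mathbf u}-G(\mathbf x,\dots,\mathbf x)\Big|\le C\|G\|_sh^s.$$

The last condition is used only for the sharp lower bound.

**(H)** There are a probability measure $P_{\mathbf 0}$ and a bounded measurable $\mathbf v:\mathcal Y\to\mathbb R^p$ with $\int\mathbf v\,\mathrm dP_{\mathbf 0}=\mathbf 0$ such that the following holds for $\mathrm dP_{\mathbf t}=(1+\mathbf t^\top\mathbf v)\,\mathrm dP_{\mathbf 0}$.

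1. The polynomial $H(\mathbf t)=T(P_{\mathbf t})-T(P_{\mathbf 0})$ is homogeneous of degree $m$.
2. There are finitely supported laws $\Pi_0,\Pi_1$ on $\mathbb R^p$, with the same moments up to order $m-1$, and numbers $\gamma_0\ne\gamma_1$ such that $H=\gamma_i$ on the support of $\Pi_i$.

**Comments:**

Conditions (M.1) and (M.2) are uniform Hölder versions of the smoothness assumption of [2], which corresponds to $s=2$, with a fixed lower bound on the density. As in [2], no smoothness is imposed on the conditional law itself.

The beta kernel satisfies (K.1) by the bounds of [12], recalled as Lemmas A.10 and A.11 of [2]. Its mean is $\mathbf x+O(b)$ and its covariance is $O(b)$, so Taylor's formula gives (K.2) for $s\le2$. For any $s$, a compactly supported Lipschitz convolution kernel of sufficiently high order satisfies both conditions.

Two cases of the second part of (H) will be useful. If $m=2$ and $H(t)=\gamma t^2$ with $\gamma\ne0$, take $\Pi_0=\delta_0$ and $\Pi_1=(\delta_{-1}+\delta_1)/2$. If $H(\mathbf t)=\gamma t_1\cdots t_m$ with $\gamma\neq0$, take the uniform laws on the sign vectors with product $1$ and with product $-1$.

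For $j\ge1$ and $d\ge1$, write

$$N_j=\frac{n^j}{c^{j-1}},\qquad \Psi_{j,s}(n,c)=\Big(\frac{\log(n+2)}{n+2}\Big)^{\frac s{2s+d}}+\Big(\frac{\log(N_j+2)}{N_j+2}\Big)^{\frac s{2s+dj}}.$$

We use the notation $N_j$ also when $d=0$. Let $h_{j,s}\in(0,1)$ be the unique solution of

$$h^{2s}M_j(h)=\log(1/h),\qquad M_j(h)=\min\{nh^d,\;N_jh^{dj}\}. \tag{2.3}$$

Solving separately for the two terms of the minimum and taking the larger root gives $h_{j,s}^s\asymp\Psi_{j,s}(n,c)$, uniformly in $n$ and $c$.

### 2.2. The level degree

A *polynomial functional* is a map $P\mapsto\int\psi\,\mathrm dP^{\otimes j}$ with $\psi$ bounded and measurable. Its *degree* is the least possible $j$, as in [11].

**Definition 2.1.** Write $T=g\circ S$, where $g$ is a real polynomial in one variable and $S$ is a polynomial functional whose degree $m_0$ is as small as possible. Let $I$ be the interior of the range of $S$, which is a bounded interval. The *level degree* of $\varphi$ is

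$$k=\nu m_0,\qquad\text{where}\quad \nu=\max_{t\in\mathbb R}\#\{y\in I:g(y)=t\}.$$

Informally, a level set of $T$ consists of at most $\nu$ hypersurfaces of degree $m_0$, and $k$ is their total degree. We have $1\le k\le m_0\deg g\le m$; see (A.2). Corollary 3.3 shows in particular that $k$ does not depend on the choice of $(g,S)$.

## 3. The admissible number of categories

The results of this section hold for every kernel $\varphi$ as in Section 2. We begin with the lower bound.

**Theorem 3.1.** *For $d\ge0$ and all $n,c\ge1$,*

$$\mathfrak R(n,c)\ge a\min\{1,\;n^{-1/2}+N_k^{-1/2}\}.$$

**Theorem 3.2.** *For all $n,c\ge1$,*

$$\mathfrak R(n,c)\le\begin{cases}C\min\{1,\;n^{-1/2}+N_k^{-1/2}\},&d=0,\\ C\,\Psi_{k,\min(s,1)}(n,c),&d\ge1.\end{cases}$$

For $d=0$, these theorems give the exact rate for every kernel. In all dimensions they give the following.

**Corollary 3.3.** *Let $c=c_n$. Then $\mathfrak R(n,c_n)\to0$ if and only if $n^k/c_n^{k-1}\to\infty$. Thus there is no restriction on $c_n$ when $k=1$, and for $k\ge2$ the exact condition is*

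$$c_n=o\big(n^{k/(k-1)}\big).$$

**Remark 3.4.** The degree of $T$ is the least sample size that permits unbiased estimation [11]. The level degree is the least group size that permits consistent estimation from many groups sharing only the value of $T$. This is the content of Lemmas A.2 and A.3. When $k<m$, estimation can be consistent even though, with probability tending to one, no category contains $m$ observations.

## 4. Exact uniform rates

In this section $d\ge1$. We first bound the risk of the pooled estimator.

**Theorem 4.1.** *Assume (K.1) and (K.2). Let $\widehat\theta$ be the estimator (2.2) with $h=h_{m,s}$ if $h_{m,s}\le h_0$, and let $\widehat\theta=0$ otherwise. Then, for all $n,c\ge1$,*

$$\sup_{\mathcal P_c}\mathbb E\|\widehat\theta-\theta\|\le C\,\Psi_{m,s}(n,c).$$

**Theorem 4.2.** *For all $n,c\ge1$, we have $\mathfrak R(n,c)\ge a\Psi_{1,s}(n,c)$. If (H) holds, then $k=m$ and*

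$$\mathfrak R(n,c)\ge a\,\Psi_{m,s}(n,c).$$

**Corollary 4.3.** *Suppose that $k=1$ or that (H) holds. One of these is always true when $m\le2$. Then, for every $s>0$ and uniformly in $n,c\ge1$,*

$$\mathfrak R(n,c)\asymp\Psi_{k,s}(n,c).$$

*The estimator of Theorem 4.1 attains this rate, after merging all categories if $k=1$. For $s\le2$, it may be computed with the beta kernel.*

**Remark 4.4.** Assume (H) and $m\ge2$. The categories leave the rate unchanged if and only if

$$c=O\big(n^{2s/(2s+d)}(\log n)^{d/(2s+d)}\big).$$

Beyond this point, the rate is that of a regression in dimension $dm$ with $n^m/c^{m-1}$ observations. In particular,

$$\max_{c\le n}\mathfrak R(n,c)\asymp(\log n/n)^{s/(2s+dm)}.$$

For $s=2$, this is the rate obtained by optimizing $b+\{\log n/(nb^{dm/2})\}^{1/2}$. In this sense, pooling halves the exponent $dm$ in (1.1) uniformly over $c\le n$ irrelevant categories, and no estimator reduces it further.

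**Remark 4.5.** All our lower bounds use models in which $(\mathbf X,Z)$ is uniformly distributed. They therefore remain valid when the design is known and balanced.

## 5. Examples

**Example 5.1** (Variance, covariance and Kendall's tau). These are the functionals of Sections 6.3 and 7 of [2]. For the variance on $\mathcal Y=[-1,1]$, let $P_0$ be uniform on $\{-1,1\}$ and let $v(y)=y$. Then $H(t)=-t^2$.

For the other two, let $P_{\mathbf 0}$ be uniform on $[-1,1]^2$ and let $\mathbf v(\mathbf y)=(\operatorname{sgn}y_1,\operatorname{sgn}y_2)$. Direct integration gives $T(P_{\mathbf t})=-t_1t_2/4$ for the covariance on $[-1,1]^2$, and $T(P_{\mathbf t})=-t_1t_2/2$ for Kendall's tau. Hence (H) holds and $k=2$ in all three cases.

**Example 5.2** (Spearman's rho). Let $q\ge2$ and $T(P)=\int\prod_{j=1}^qF_j(y_j)\,\mathrm dP(\mathbf y)$, where the $F_j$ are the marginal distribution functions. This functional has a bounded kernel of order $m=q+1$. For continuous margins it is, up to an affine change, Spearman's rho when $q=2$, and one of its multivariate versions otherwise [20].

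Put $w(y)=\sin2\pi y-2\sin4\pi y$, so that $\int_0^1w=\int_0^1yw(y)\,\mathrm dy=0$. On $[0,1]^q$, consider the densities

$$1+\sum_{j=1}^qt_j\cos2\pi y_j+t_0\prod_{j=1}^qw(y_j).$$

Their margins are $F_j(y)=y+t_j\sin(2\pi y)/(2\pi)$. The integrals of $F_j$ against $1$, $\cos2\pi y$ and $w$ are $1/2$, $0$ and $t_j/(4\pi)$. Therefore

$$T(P_{\mathbf t})=2^{-q}+(4\pi)^{-q}\,t_0t_1\cdots t_q .$$

So (H) holds, and Corollary 4.3 applies to a classical kernel of every order $m\ge3$.

**Example 5.3** (Hoeffding's $D$). Let $T(P)=\int(F-F_1F_2)^2\,\mathrm dP$, where $F$ is the joint distribution function. Here $m=5$. On $[0,1]^2$, take the densities

$$1+t_1\cos2\pi y_1+t_2\cos2\pi y_2+t_3\cos4\pi y_1\cos4\pi y_2 .$$

The quadratic part of $F-F_1F_2$ in $\mathbf t$ is $-t_1t_2\sin(2\pi y_1)\sin(2\pi y_2)/(4\pi^2)$. Hence the part of degree five of $T(P_{\mathbf t})$ is a nonzero multiple of $t_1^2t_2^2t_3$. This is not a multiple of a proper power, so $\deg g=1$ in Definition 2.1. Thus $k=5$, and the threshold is $c=o(n^{5/4})$.

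**Example 5.4** (Level degree below the order). For $\varphi=y_1\cdots y_m$ on $[-1,1]$, the functional $T$ is the $m$th power of the mean. Then $k=1$ for odd $m$ and $k=2$ for even $m$.

**Example 5.5** (Discrete smoothing does not reach the threshold). Consider the estimator (5.11) of [2] for Kendall's tau, with the unordered discrete kernel and any nonrandom $b>0$ and $\lambda\in(0,1)$. Evaluate it on the diagonal in category $1$, and let $c\ge3$.

Choose $\beta_z\in\{1/4,-1/4,-1/2\}$ with $\sum_{z\ge2}\beta_z=0$. In the family of Example 5.1, define two models with uniform design by $\mathbf t_z=(1/(16\beta_z),\pm\beta_z)$. Their targets are $\mp1/32$.

Given that category $1$ is empty, the discrete weights cancel, and the pairs $(\mathbf X_i,\mathbf Y_i)$ have the same law in both models. The maximal risk of the estimator is therefore at least $(1-1/c)^n/32$. It needs $c=o(n)$, whereas (2.2) needs only $c=o(n^2)$.

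## 6. Concluding remarks

A categorical regressor that does not affect a nonlinear conditional functional can still prevent its estimation. The level degree locates this threshold for every bounded kernel. Under (H), many categories also restore the full dimension $dm$ in the minimax rate.

When $d\ge1$, $k\ge2$ and (H) fails, we have determined the threshold but not the exact rate. This case requires $m\ge3$. We have not treated unbounded kernels, sets expanding to the boundary, or adaptation to unknown smoothness.

## A. Appendix-1

We keep the notation $g,S,m_0,I,\nu$ of Definition 2.1 and first record some elementary facts. For a finite set $F\subset\mathcal Y$, the probability measures on $F$ form a simplex, with relative interior $\Delta_F$. A polynomial functional $R$ restricts there to an ordinary polynomial $R_F$ in $|F|-1$ affine coordinates.

Sums and products of polynomial functionals are polynomial functionals. If $P_N$ is the empirical measure of $N$ draws from $P$, then $\mathbb ER(P_N)\to R(P)$. Hence $R$ is determined by its values on finitely supported measures, and its supremum and infimum are approached on them.

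If $\psi$ is a symmetric kernel of order $j$ for $R$, the polarization identity reads

$$\int\psi\,\mathrm dP_1\cdots\mathrm dP_j=\frac1{j!}\sum_{\emptyset\ne E\subseteq\{1,\dots,j\}}(-1)^{j-|E|}|E|^j\,R\Big(\frac1{|E|}\sum_{i\in E}P_i\Big). \tag{A.1}$$

Conversely, suppose that $\deg R_F\le j$ for all $F$. The right side of (A.1), with $P_i=\delta_{y_i}$, defines a bounded measurable kernel of order $j$. By polarization of the degree-$j$ homogenization of $R_F$, this kernel represents $R$ on finitely supported measures, and hence everywhere. Consequently,

$$\deg R=\max_F\deg R_F,\qquad\text{and in particular}\qquad m_0\deg g=\deg T\le m. \tag{A.2}$$

### A.1. Proofs of Section 3

A nonconstant real polynomial is *composite* if it equals $g_1\circ R$ for real polynomials $g_1,R$, with $g_1$ univariate of degree at least two.

**Lemma A.1.** *There is a finite set $F^*$ such that, for every finite $F\supseteq F^*$, the polynomial $S_F$ has degree $m_0$ and is not composite.*

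*Proof.* By (A.2), there is $F_0$ with $\deg S_F=m_0$ for all $F\supseteq F_0$. A decomposition restricts to smaller sets, so it suffices to find one $F\supseteq F_0$ with $S_F$ non-composite. Suppose there is none.

For each $F\supseteq F_0$, write $S_F=g_F\circ R^F$ with $R^F$ non-composite and $\deg g_F\ge2$. Choose $F_1$ minimizing $\deg g_F$.

For $F\supseteq F_1$, decompose the restriction of $R^F$ to $F_1$ as $g_2\circ R'$ with $R'$ non-composite. By the uniqueness in Lemma B.1, $R'$ is an affine function of $R^{F_1}$, and $\deg g_{F_1}=\deg g_F\deg g_2$. Minimality forces $\deg g_2=1$. We can therefore normalize $R^F$ to agree with $R^{F_1}$ on $F_1$, and then $g_F=g_{F_1}=:g_1$.

For $F'\supseteq F\supseteq F_1$, the same argument shows that the restriction of $R^{F'}$ to $F$ is an affine function of $R^F$. The two agree on $F_1$, where they are nonconstant, so they are equal. Thus the $R^F$ define one function $R$ on finitely supported measures, and $S=g_1\circ R$ there.

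Choose $P_0$ on $F_1$ with $g_1'(R(P_0))\ne0$. For finitely supported $P$, the map $u\mapsto R(P_0+u(P-P_0))$ is a polynomial of degree at most $m_0$. Near $u=0$ it equals $g_1^{-1}\{S(P_0+u(P-P_0))\}$, where $g_1^{-1}$ is the local analytic inverse at $R(P_0)$.

Its coefficients, and hence their sum $R(P)$, are therefore fixed polynomials in the coefficients of $u\mapsto S(P_0+u(P-P_0))$. The latter are polynomial functionals of $P$. So $R$ extends to a polynomial functional, of degree $m_0/\deg g_1<m_0$ by (A.2). Now $T=(g\circ g_1)\circ R$ contradicts the minimality of $m_0$. □

The next lemma shows that groups of fewer than $k$ observations cannot distinguish certain nearby values of $T$.

**Lemma A.2.** *There are a finite set $F$, numbers $t\in\mathbb R$ and $u_0>0$, and smooth maps $u\mapsto P_i(u)\in\Delta_F$ and $u\mapsto w_i(u)>0$ on $[0,u_0]$, for $i=1,\dots,D$, such that*

$$\sum_iw_i(u)=1,\qquad T(P_i(u))=t+u,$$

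*and $\sum_iw_i(u)P_i(u)^{\otimes l}$ does not depend on $u$ for $l<k$.*

*Proof.* Take a level at which $g$ has $\nu$ preimages in $I$. Suppose that $\nu_0$ of them are crossings, $\nu_+$ are local maxima and $\nu_-$ are local minima. Nearby levels on a suitable side have at least $\nu_0+2\max(\nu_+,\nu_-)\ge\nu$ preimages. Hence, for all $t$ in some open interval, $g-t$ has $\nu$ simple zeros $y_1,\dots,y_\nu$ in a fixed compact subinterval of $I$.

Choose $F\supseteq F^*$ so large that $S(\Delta_F)$ contains this subinterval. By Lemma A.1, Lemma B.1 and Sard's theorem, we can fix $t$ so that each $S_F-y_j$ is irreducible and each $y_j$ is a regular value of $S_F$. Put

$$V=\{P\in\Delta_F:S(P)\in\{y_1,\dots,y_\nu\}\}.$$

On $V$, we have $T=t$ and $\nabla T_F\ne0$.

We claim that no nonzero polynomial $W$ of degree less than $k$ vanishes on $V$. Let $G=S_F-y_j$, and take a zero of $G$ in $\Delta_F$. Order the coordinates $p_1,p_2,\dots$ so that $\partial G/\partial p_1\ne0$ there.

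If $G$ does not divide $W$, then $G$ and $W$ are coprime in $\mathbb R(p_2,\dots)[p_1]$, by Gauss's lemma. Some polynomial combination of them is then a nonzero polynomial in $p_2,\dots$ alone. By the implicit function theorem, the zeros of $G$ in $\Delta_F$ project onto a set with nonempty interior in these variables. So $W$ cannot vanish at all of them.

A polynomial vanishing on $V$ is therefore divisible by each of the pairwise coprime polynomials $S_F-y_j$. Their product has degree $\nu m_0=k$, which proves the claim.

Let $\mathbf e(P)\in\mathbb R^D$ list all monomials of degree less than $k$, including $1$. By the claim, there are $P_1,\dots,P_D\in V$ for which the $\mathbf e(P_i)$ form a basis. Since $\nabla T_F(P_i)\ne0$, there are smooth curves with $P_i(0)=P_i$ and $T(P_i(u))=t+u$. Define the weights by

$$\sum_iw_i(u)\,\mathbf e(P_i(u))=D^{-1}\sum_i\mathbf e(P_i).$$

For small $u$ they are smooth and positive. The constant monomial shows that they sum to one. Finally, the entries of $P^{\otimes l}$ are polynomials of degree at most $l$. □

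In the other direction, the first $\nu$ moments of $S$ determine the level, with a Lipschitz bound.

**Lemma A.3.** *Let $\mu,\mu'$ be probability measures on $\overline I$. If $g\le t$ on the support of $\mu$ and $g\ge t'$ on the support of $\mu'$, then*

$$t'-t\le C\max_{1\le j\le\nu}\Big|\int y^j\,\mathrm d(\mu'-\mu)(y)\Big|.$$

*Proof.* We may assume $t<t'$. Choose $u\in(t,t')$ that is neither a critical value of $g$ nor its value at an endpoint of $I$. Then $u\in g(\overline I)$, and $g-u$ has at most $\nu$ zeros $y_i$ in $\overline I$, all simple.

Write $g-u=G_uW_u$, where $G_u(y)=\pm\prod_i(y-y_i)$ and the sign is chosen so that $W_u>0$ on $\overline I$. All complex zeros of $g-u$ are bounded uniformly in $u\in g(\overline I)$. Hence $W_u\le C$ on $\overline I$, and the coefficients of $G_u$ are bounded by $C$. It follows that

$$\int G_u\,\mathrm d\mu'\ge(t'-u)/C,\qquad\int G_u\,\mathrm d\mu\le-(u-t)/C.$$

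Subtract, and use $\deg G_u\le\nu$. □

**Lemma A.4.** *Let $n\ge j$ i.i.d. observations fall in $c$ disjoint cells with probabilities $p_z$ of total $p\le1$. Let $l_z$ be the counts, and put*

$$B=\sum_z\lfloor l_z/j\rfloor,\qquad M=\min\{np,(np)^j/c^{j-1}\}.$$

*Then $\mathbb P(B\le aM)\le e^{-aM}$, with $a$ depending only on $j$.*

*Proof.* Put $v_z=np_z$. If $v_z\ge4j$, then

$$\mathbb Ee^{-\lfloor l_z/j\rfloor}\le e\,\mathbb Ee^{-l_z/j}\le e^{1-v_z/(2j)}\le e^{-v_z/(4j)}.$$

If $v_z<4j$, split the sample into $j$ groups, each of size at least $n/(2j)$. Each group meets cell $z$ with probability at least $1-e^{-v_z/(2j)}\ge v_z/(6j)$. Hence $\mathbb P(l_z\ge j)\ge\{v_z/(6j)\}^j$. In both cases,

$$\mathbb Ee^{-\lfloor l_z/j\rfloor}\le\exp\{-a\min(v_z,v_z^j)\}.$$

Either the cells with $v_z\ge1$ or those with $v_z<1$ carry at least half of $\sum_zv_z=np$. Using Jensen's inequality in the second case, we get $\sum_z\min(v_z,v_z^j)\ge2^{-j}M$. Lemma B.2 now gives $\mathbb Ee^{-B}\le e^{-2aM}$ for a new constant $a$, and Markov's inequality concludes. □

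*Proof of Theorem 3.1.* Let $(\mathbf X,Z)$ be uniform, and use the objects of Lemma A.2. First take $P_{\mathbf x,z}=P_1(u)$ for all $\mathbf x,z$. The targets for the parameters $u$ and $0$ differ by $u$, and the Kullback–Leibler divergence between the samples is at most $Cnu^2$. Lemma B.4 gives $\mathfrak R\ge an^{-1/2}$. This settles the case $k=1$.

Let $k\ge2$. Draw indices $i_z$ independently with probabilities $w_i(u)$, and set $P_{\mathbf x,z}=P_{i_z}(u)$. Every resulting model lies in $\mathcal P_c$ and has $\theta\equiv t+u$. Let $\mathbb P_u$ be the mixture law of the sample.

Given the regressors, the categories are independent under $\mathbb P_u$. The responses in a category of size $l$ have law

$$Q_{u,l}=\sum_iw_i(u)P_i(u)^{\otimes l}.$$

This equals $Q_{0,l}$ for $l<k$. For $l\ge k$, smoothness and positivity show that $\ell=\log(\mathrm dQ_{u,l}/\mathrm dQ_{0,l})$ satisfies $|\ell|\le Clu$. Hoeffding's lemma [14] then gives

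$$0=\log\int e^{-\ell}\,\mathrm dQ_{u,l}\le-\mathrm{KL}(Q_{u,l},Q_{0,l})+Cl^2u^2.$$

Since $l^2\le2l(l-1)\cdots(l-k+1)$ for $l\ge k\ge2$, we obtain

$$\mathrm{KL}(\mathbb P_u,\mathbb P_0)\le Cu^2\sum_z\mathbb E\{n_z(n_z-1)\cdots(n_z-k+1)\}\le Cu^2N_k.$$

Apply Lemma B.4 with $u=a\min(1,N_k^{-1/2})$, and combine the two lower bounds. □

*Proof of Theorem 3.2.* Let $d\ge1$ and $\sigma=\min(s,1)$, and let $\Lambda$ be a large constant. If $\Lambda h_{k,\sigma}>1/4$, the zero estimator suffices. Otherwise choose $h\in[\Lambda h_{k,\sigma},2\Lambda h_{k,\sigma}]$ with $1/h$ an integer. By (2.3),

$$h^{2\sigma}M_k(h)\ge\Lambda^{2\sigma}\log(1/h). \tag{A.3}$$

In particular, $n\ge k$ if $\Lambda$ is large. Partition $[0,1]^d$ into cubes $Q$ of side $h$.

**The estimator.** In each cell $Q\times\{z\}$, group the observations, in the order of their indices, into as many disjoint $k$-tuples as possible. Let $B_Q$ be the total number of tuples in $Q$. If $B_Q=0$, set $\widehat\theta=0$ on $Q$.

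Otherwise, let $\psi$ be a bounded kernel of order $m_0$ for $S$. For $1\le j\le\nu$, multiply the values of $\psi$ on $j$ disjoint subtuples of each tuple. Let $\widehat\alpha_j$ be the average of these products over the $B_Q$ tuples. Define

$$D_Q(t)=\inf_\mu\Big\{\max_{j\le\nu}\Big|\widehat\alpha_j-\int y^j\,\mathrm d\mu\Big|+\max_{\operatorname{supp}\mu}|g-t|\Big\},$$

where $\mu$ ranges over the probability measures on $\overline I$. This function is Lipschitz in $(t,\widehat\alpha)$. On $Q$, let $\widehat\theta$ be its smallest minimizer in $g(\overline I)$.

Lemma A.3, applied to nearly optimal measures, gives $|t-t'|\le C\{D_Q(t)+D_Q(t')\}$ for all $t,t'$. Hence

$$|\widehat\theta(\mathbf x)-\theta(\mathbf x)|\le C\,D_Q(\theta(\mathbf x)),\qquad\mathbf x\in Q. \tag{A.4}$$

**The risk.** Condition on the cell of every observation. The responses are then independent, and those in $Q\times\{z\}$ have law

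$$\overline P_{Q,z}=\int_QP_{\mathbf u,z}f_z(\mathbf u)\,\mathrm d\mathbf u\Big/\int_Qf_z(\mathbf u)\,\mathrm d\mathbf u.$$

The value $T(\overline P_{Q,z})$ is an average of $r^{(m)}(\varphi,\cdot,(z,\dots,z))$ over $Q^m$. By (M.2) and (M.3), it is within $Ch^\sigma$ of $\theta(\mathbf x)$ for every $\mathbf x\in Q$.

Let $\mu_Q$ be the empirical distribution of $S(\overline P_{Q,z})$ over the tuples in $Q$. Then $\widehat\alpha_j$ is an average of $B_Q$ bounded independent variables, and its conditional mean is $\int y^j\,\mathrm d\mu_Q$. Put $\Delta_Q=\max_j|\widehat\alpha_j-\int y^j\,\mathrm d\mu_Q|$. Taking $\mu=\mu_Q$ in the definition of $D_Q$, we see from (A.4) that the error on $Q$ is at most $C(h^\sigma+\Delta_Q)$.

By (M.1), $\mathbb P(\mathbf X\in Q)\ge h^d/A$. Lemma A.4, Hoeffding's inequality and (A.3) show that the probability that some cube has $B_Q=0$ or $\Delta_Q>h^\sigma$ is at most

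$$h^{-d}\big\{e^{-aM_k(h)}+2\nu e^{-ah^{2\sigma}M_k(h)}\big\}\le Ch^{a\Lambda^{2\sigma}-d}.$$

Here $a$ does not depend on $\Lambda$, so this is at most $Ch^\sigma$ for large $\Lambda$. The error is always bounded. The risk is therefore $O(h^\sigma)=O(\Psi_{k,\sigma})$.

For $d=0$, we may assume $M=\min(n,N_k)\ge k$. Use the same estimator with a single cube. There is no approximation error, and the conditional mean of $\Delta_Q$ is at most $CB_Q^{-1/2}$. By Lemma A.4, the risk is at most $CM^{-1/2}+Ce^{-aM}\le CM^{-1/2}$. □

### A.2. Proofs of Section 4

*Proof of Theorem 4.1.* If $h=h_{m,s}>h_0$, the bound is trivial. Assume $h\le h_0$, where $h_0\le1/e$ is so small that $h^{-d}\ge m+1$ and $n\ge m$. Put $B=\sum_z\omega_z$ and $\zeta=Lh^d$, so that $\zeta\le1$.

**Number of blocks.** We claim that, outside an event of probability at most $Ch^s$,

$$B\zeta^m\ge aM_m(h)=ah^{-2s}\log(1/h). \tag{A.5}$$

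If $L>m$, then $L\le n/(2c)$, so $B\ge n/L-c\ge n/(2L)$. Moreover, $\zeta\ge\frac14\min(1,nh^d/c)$. Hence $B\zeta^m\ge\frac12nh^d\zeta^{m-1}\ge aM_m(h)$.

If $L=m$, then $n/c<2(m+1)$, so $N_m\le Cn$. Lemma A.4 gives $B\ge aN_m$, and hence (A.5), except with probability $e^{-aN_m}$. Since $N_m\ge M_m(h)\ge h^{-2s}$, the claim follows.

From now on, we condition on values of $Z_1,\dots,Z_n$ for which (A.5) holds.

**Bias.** For $\phi\in\{\varphi,1\}$, put

$$\overline u(\phi,\cdot)=B^{-1}\sum_z\omega_zu_z(\phi,\cdot),\qquad \overline f=B^{-1}\sum_z\omega_zf_z^m\ge A^{-m}.$$

By (K.2) and (M.1)–(M.3),

$$\|\mathbb E\overline u(\varphi,\cdot)-\theta\overline f\|+\|\mathbb E\overline u(1,\cdot)-\overline f\|\le Ch^s.$$

Let $\Delta=\|\overline u(\varphi,\cdot)-\theta\overline f\|+\|\overline u(1,\cdot)-\overline f\|$. Then $\|\widehat\theta-\theta\|\le C\Delta$. This follows from the ratio form when $\Delta\le A^{-m}/2$, and from the truncation otherwise. It remains to prove

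$$\mathbb E\|\overline u(\phi,\cdot)-\mathbb E\overline u(\phi,\cdot)\|\le Ch^s. \tag{A.6}$$

**Stochastic part.** We use the permutation device of [14]. Select $\omega_z$ disjoint blocks of size $L$ in each category $z$. Let $W_1(\mathbf x),\dots,W_B(\mathbf x)$ be the statistics defined like $u_z(\phi,\mathbf x)$ on these blocks. They are independent. Averaging $B^{-1}\sum_iW_i$ over all permutations within categories gives $\overline u(\phi,\cdot)$. By Jensen's inequality, it suffices to prove (A.6) for $B^{-1}\sum_iW_i$.

Fix $\mathbf x$ and a block, with statistic $W$. By (K.1) and (M.1), the variables $\kappa_i=ah^d|K_{\mathbf x,h}(\mathbf X_i)|$ lie in $[0,1]$ and have mean at most $Ch^d$. Also,

$$|W(\mathbf x)|\le C\zeta^{-m}\Gamma,\qquad\Gamma=\sum\kappa_{i_1}\cdots\kappa_{i_m},$$

where the sum is over tuples of distinct indices in the block.

Let $p\ge2$ be an integer, and expand $\Gamma^p$. A term with $j$ distinct indices has mean at most $(Ch^d)^j$. There are at most $C_pL^j$ such terms, and $m\le j\le mp$. Since $\zeta\le1$, we obtain

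$$\mathbb E\Gamma^p\le C_p\zeta^m,\qquad\mathbb E|W(\mathbf x)|^p\le C_p\zeta^{-m(p-1)}.$$

For $\Lambda\ge1$, Lemma B.3 and (A.5) now give

$$\begin{aligned}\mathbb P\Big(\Big|\frac1B\sum_i\{W_i(\mathbf x)-\mathbb EW_i(\mathbf x)\}\Big|>\Lambda h^s\Big)&\le C_ph^{-sp}(B\zeta^m)^{1-p}+2e^{-a_p\Lambda^2h^{2s}B\zeta^m}\\&\le C_ph^{s(p-2)}+2h^{a_p\Lambda^2}.\end{aligned}$$

Choosing first $p$ and then $\Lambda$, we can make this $O(h^\tau)$ for any prescribed $\tau$.

By (K.1), the $W_i$ are bounded by $Ch^{-dm}$ and are Lipschitz with constant $Ch^{-C}$. A grid with at most $Ch^{-C}$ points therefore approximates the supremum within $h^s$. A union bound over this grid, with $\tau$ large enough, proves (A.6). □

*Proof of Theorem 4.2.* Let $(\mathbf X,Z)$ be uniform. Fix a $C^\infty$ function $\chi\ge0$ with compact support in $(0,1)^d$ and maximum $1$. For $h\le h_0$, choose $J\ge\max(2,h^{-d/2})$ disjoint cubes $Q_j\subset\mathbb S_\eta$ of side $h$. Let $\chi_j$ be $\chi$ rescaled to $Q_j$.

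We use the following standard fact. A linear combination, with bounded coefficients, of disjointly supported translates of a smooth function rescaled by $h$ has $s$-Hölder norm $O(h^{-s})$. Indeed, its derivatives of order $i$ are $O(h^{-i})$.

**The first bound.** This is the classical argument [23]. Let $h=h_{1,s}$. If $h>h_0$, then $n\le C$ and Theorem 3.1 suffices.

Otherwise, take a segment $[P,P']$ on which $T$ is nonconstant, and an interior point $P_0$ where the derivative of $T$ along it is nonzero. Then $v=\mathrm d(P'-P)/\mathrm dP_0$ is bounded. Put $\mathrm dP_t=(1+tv)\,\mathrm dP_0$.

Let hypothesis $0$ be $P_{\mathbf x,z}=P_0$, and let hypothesis $j$ be $P_{\mathbf x,z}=P_{\varepsilon h^s\chi_j(\mathbf x)}$. Expanding $r^{(m)}$ gives $\|r^{(m)}-T(P_0)\|_s\le C\varepsilon$, so these models lie in $\mathcal P_c$ for small $\varepsilon$. Their targets are separated by $a\varepsilon h^s$. Their divergences from hypothesis $0$ are at most $C\varepsilon^2nh^{2s+d}=C\varepsilon^2\log(1/h)$. For small $\varepsilon$, Lemma B.4 gives $\mathfrak R\ge ah_{1,s}^s$.

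**Reductions under (H).** If $k<m$, then $S(P_{\delta\mathbf t})^j$ has degree less than $m$ in $\mathbf t$ for $j\le\nu$. It therefore has the same mean under $\Pi_0$ and $\Pi_1$. For small $\delta>0$, this contradicts Lemma A.3, because $\gamma_0\ne\gamma_1$. Hence $k=m$.

Now let $h=h_{m,s}$. If $h>h_0$, then (2.3) gives $\min(n,N_m)\le C$, and Theorem 3.1 suffices. If $nh^d\ge c$, then $h=h_{1,s}$, and the first bound suffices. We may thus assume

$$h\le h_0,\qquad\zeta:=nh^d/c<1,\qquad M_m(h)=c\zeta^m.$$

**The hypotheses.** Put $\delta=(\varepsilon h^s)^{1/m}$ and

$$P_{\mathbf x,z}=P_{\mathbf t_z(\mathbf x)},\qquad\mathbf t_z(\mathbf x)=\delta\sum_{i=1}^J\chi_i(\mathbf x)\,\boldsymbol\xi_{z,i},$$

where the vectors $\boldsymbol\xi_{z,i}$ are independent. Under hypothesis $0$, they all have law $\Pi_0$. Under hypothesis $j\ge1$, those with $i=j$ have law $\Pi_1$ and the others have law $\Pi_0$.

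Let $V$ bound $|\boldsymbol\xi^\top\mathbf v|$ over both supports. Take $\varepsilon$ so small that $\delta V\le1/2$. Then each $P_{\mathbf x,z}$ is a probability measure.

For $1\le l\le m$, consider the symmetric $l$-linear form

$$H_l(\mathbf t_1,\dots,\mathbf t_l)=\int\varphi(\mathbf y_1,\dots,\mathbf y_m)\prod_{i=1}^l\mathbf t_i^\top\mathbf v(\mathbf y_i)\,\mathrm dP_{\mathbf 0}^{\otimes m}.$$

The part of degree $l$ of $H$ is $\binom mlH_l(\mathbf t,\dots,\mathbf t)$. By homogeneity and polarization, $H_l=0$ for $l<m$. Therefore

$$r^{(m)}(\varphi,\tilde{\mathbf x},\tilde{\mathbf z})=T(P_{\mathbf 0})+\varepsilon h^s\sum_{i_1,\dots,i_m}H_m(\boldsymbol\xi_{z_1,i_1},\dots,\boldsymbol\xi_{z_m,i_m})\prod_{l=1}^m\chi_{i_l}(\mathbf x_l).$$

The summands have disjoint supports, so (M.2) holds for small $\varepsilon$. Under hypothesis $j$, and with $\chi_0=0$,

$$T(P_{\mathbf x,z})=T(P_{\mathbf 0})+\varepsilon h^s\Big\{\gamma_0\sum_i\chi_i(\mathbf x)^m+(\gamma_1-\gamma_0)\chi_j(\mathbf x)^m\Big\}=:\theta_j(\mathbf x).$$

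This depends neither on $z$ nor on the realization of the $\boldsymbol\xi_{z,i}$. So every model lies in $\mathcal P_c$, and the targets $\theta_j$ are at mutual distance $\varepsilon|\gamma_1-\gamma_0|h^s$.

**The divergences.** Let $\mathbb P_j$ be the mixture law of the sample. Given the regressors, responses in different cells $Q_i\times\{z\}$ are independent. The conditional laws under $\mathbb P_j$ and $\mathbb P_0$ differ only in the cells $Q_j\times\{z\}$.

Suppose that such a cell contains $l$ observations, at $\mathbf x_1,\dots,\mathbf x_l$. With respect to $P_{\mathbf 0}^{\otimes l}$, its responses have the densities

$$q_\iota=\int\prod_{i=1}^l\{1+\delta\chi_j(\mathbf x_i)\,\boldsymbol\xi^\top\mathbf v(\mathbf y_i)\}\,\Pi_\iota(\mathrm d\boldsymbol\xi)\ge2^{-l},\qquad\iota=0,1.$$

On expanding the product, the terms of degree less than $m$ cancel in $q_1-q_0$. Thus $|q_1-q_0|\le2(\delta V)^m2^l\mathbf 1\{l\ge m\}$. The Kullback–Leibler divergence in this cell is therefore at most

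$$\int\frac{(q_1-q_0)^2}{q_0}\,\mathrm dP_{\mathbf 0}^{\otimes l}\le C\delta^{2m}\binom lm8^l.$$

The count $l$ is binomial with mean $\zeta<1$, so $\mathbb E\{\binom lm8^l\}\le(8\zeta)^me^{7\zeta}\le C\zeta^m$. Summing over the categories gives

$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le C\varepsilon^2h^{2s}c\zeta^m=C\varepsilon^2\log(1/h).$$

For small $\varepsilon$, this is at most $(\log J)/16$. Lemma B.4 yields $\mathfrak R\ge ah^s\ge a\Psi_{m,s}$. □

*Proof of Corollary 4.3.* Under (H), combine Theorems 4.1 and 4.2.

Suppose $k=1$. Then $S$ is affine and $g$ is injective on $\overline I$. By (M.3), $S(P_{\mathbf x,z})$ does not depend on $z$. By (A.1) applied to $T=g\circ S$, the function $r^{(m)}(\varphi,\tilde{\mathbf x},\tilde{\mathbf z})$ does not depend on $\tilde{\mathbf z}$. Merging the categories therefore gives a model in $\mathcal P_1$ with the same target. Theorem 4.1 bounds the risk by $C\Psi_{m,s}(n,1)\le C\Psi_{1,s}(n,c)$, and Theorem 4.2 gives the matching lower bound.

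It remains to show that $m=k=2$ implies (H). If $T$ were monotone on every segment, its level sets would be convex. The measure $\sum_iw_i(u)P_i(u)$ of Lemma A.2 would then have $T$-value $t+u$. This is impossible, since that measure does not depend on $u$.

So $T$ is not monotone on some segment $[P,P']$. There it is a quadratic with vertex at an interior point $P_0$. With the bounded function $v=\mathrm d(P'-P)/\mathrm dP_0$, we get $H(t)=\gamma t^2$ with $\gamma\ne0$. Hence (H) holds. □

## B. Appendix-2

We state here the results quoted in the proofs.

**Lemma B.1** (Bertini–Krull; Theorem 1 and Corollary 1 of [1]). *Every nonconstant real polynomial can be written as $g_1\circ R$ with $R$ non-composite, and $R$ is unique up to maps $R\mapsto\alpha R+\beta$ with $\alpha\neq0$. If $R$ is non-composite, then $R-y$ is irreducible over $\mathbb C$ for all but finitely many $y$.*

**Lemma B.2** (Negative association, [15]). *If $(l_z)$ is a multinomial vector and the functions $G_z$ are nonnegative and nonincreasing, then $\mathbb E\prod_zG_z(l_z)\le\prod_z\mathbb EG_z(l_z)$.*

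**Lemma B.3** (Fuk–Nagaev inequality, [18]). *For $p\ge2$, there are constants $a_p,C_p>0$ such that, for independent centered variables $V_i$ and all $t>0$,*

$$\mathbb P\Big(\Big|\sum_iV_i\Big|>t\Big)\le C_pt^{-p}\sum_i\mathbb E|V_i|^p+2\exp\Big(-\frac{a_pt^2}{\sum_i\mathbb EV_i^2}\Big).$$

**Lemma B.4** (Theorems 2.2 and 2.5 of [23]). *Let $\mathbb P_0,\dots,\mathbb P_J$ be probability measures, and let $\theta_0,\dots,\theta_J$ be at mutual distance at least $\Delta$. Suppose that either $J=1$ and $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le1/2$, or $J\ge2$ and $\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log J)/16$. Then every estimator satisfies*

$$\max_j\mathbb E_j\|\widehat\theta-\theta_j\|\ge a_0\Delta,$$

*where $a_0>0$ is universal.*

If each $\mathbb P_j$ is a mixture of sample laws from $\mathcal P_c$ with common target $\theta_j$, the left side is at most the maximal risk over $\mathcal P_c$. Hence $\mathfrak R(n,c)\ge a_0\Delta$.
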